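# The Information Required by a Success-Rate Curve

Claude

*Autonomous unpublished manuscript*

**A Perceived-Information Formula for High-Noise Side-Channel Attacks**

**Abstract.** Perceived information (PI) is meant to measure the information that a model uses in a side-channel attack. We ask how much information the model's success rate (SR) *requires*: what is the least mutual information of a device on which some model has the same SR curve? We answer this in the high-noise limit, for XOR key mixing with a bijective S-box and for competing devices and models in the same regime. If no Walsh frequency of the logits vanishes in the limit, the answer is the PI maximized over one temperature per frequency. For the true model, it is the mutual information itself. In both cases it equals the exponential growth rate of the limiting SR curve, continued analytically to negative numbers of traces. In this limit, the new metric also satisfies the inequality conjectured for effective PI. Some assumption on the noise is necessary. For long keys, we construct two devices whose optimal attacks have identical SR and guessing entropy at every number of traces, although one leaks a vanishing fraction of the key per trace and the other leaks almost all of it.

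**Keywords:** Side-channel analysis · Perceived information · Success rate · Walsh transform · Inverse problem

## 1 Introduction

### 1.1 Background

**Perceived information.** PI was introduced in [RSV+11] to quantify the leakage that an imperfect model exploits. Ito, Ueno, and Homma [IUH22a] observed that the softmax temperature changes the PI but not the SR. They therefore maximized PI over the temperature and called the result the effective PI (EPI). In mismatched decoding, this quantity is the generalized mutual information [KS93]. They conjectured that EPI can replace mutual information in the SR bound of de Chérisey *et al.* [dCGRP19]. They also asked whether an SR-preserving conversion of a model can change its EPI. Their later work [IUH25] bounds the SR by the latent PI (LPI), the mutual information between the intermediate value and the network's features.

**From leakage to SR, and back.** Gaussian approximations of the key scores [Riv08, LPR+14] compute the SR from a description of the leakage. In the other direction, the bound of [dCGRP19] turns each SR value into a lower bound on the leaked information. We know of no result that identifies the *best* lower bound implied by a whole SR curve.

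Two uniqueness results are related in spirit. Temperature scaling is the only linear recalibration that preserves a classifier's decisions [ML26], and a nondegenerate random walk is determined by the laws of its positive parts [Kwa19]. Neither recovers an amount of information from success probabilities alone.

### 1.2 Our contribution

We let both the device and the model vary, and define the *required information* of an SR curve as the least mutual information compatible with it. By construction, this quantity depends only on the curve and obeys the SR bound. These are the two properties sought for EPI. It is not evident that a validation loss can measure it.

We show that one can in the high-noise regime of Definition 1, which covers masked implementations with large Gaussian noise. We introduce the Walsh PI (WPI), a concave maximization of PI over one temperature per Walsh frequency, and prove the following.

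- For models with no vanishing frequency, the required information is asymptotically the WPI. For the true model, it is asymptotically the mutual information. Two explicit formulas recover it from the limiting curve (Theorem 1 and Corollary 1).
- Throughout this regime, WPI asymptotically satisfies the conjectured SR bound (Corollary 3). EPI can violate that bound, and LPI can be strictly larger than necessary.
- For long keys with unrestricted leakage, the SR and guessing entropy (GE) curves together can leave the mutual information almost completely undetermined (Theorem 2).

### 1.3 Paper organization

Section 2 fixes the setting. Section 3 derives the limiting curve and defines the required information. Section 4 introduces WPI and proves the main theorem. Section 5 treats unrestricted leakage, and Section 6 concludes.

## 2 Preliminaries

### 2.1 Notation

Let $N=2^n$, and let the key $K$ and plaintext $T$ be independent and uniform on $\mathbb F_2^n$. The target is $\mathrm{Sbox}(K\oplus T)$ for a bijective S-box. After relabeling the classes, we may take it to be $Z=K\oplus T$.

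A *device* is a conditional law of the trace $X$ given $Z$, and $p(z\mid x)$ is its true posterior. A *model* is a positive conditional distribution $r(z\mid x)$. Put $\chi_a(z)=(-1)^{a\cdot z}$. The Walsh coefficients of the logits are

$$\ell_a(x)=\frac1N\sum_z\chi_a(z)\ln r(z\mid x),\qquad a\ne0 .$$

Information is measured in nats, except in Section 5. We write $\gamma$ for the standard Gaussian measure and $G$ for a vector with this law.

### 2.2 Evaluation metrics

From $m$ observations that are independent given $K$, the attack ranks the candidates $k$ by $\sum_j\ln r(k\oplus T_j\mid X_j)$. Ties are broken uniformly at random. Then $\mathrm{SR}_m$ is the probability that $K$ ranks first, and $\mathrm{GE}_m$ is its expected rank. By [dCGRP19, IUH22b], every attack satisfies

$$\xi(\mathrm{SR}_m)\le m\,I(Z;X),\qquad \xi(u)=\ln N-(1-u)\ln(N-1)-H_2(u), \tag{1}$$

where $H_2$ is the binary entropy.

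The PI of $r$ is $J(r)=\ln N+\mathbb E\ln r(Z\mid X)$, and it is at most $I(Z;X)$. The EPI $J^*(r)$ is the supremum of the PI over the models proportional to $r^\beta$ with $\beta>0$. Conjecture 1 of [IUH22a] states that $\xi(\mathrm{SR}_m)\le mJ^*(r)$.

### 2.3 High-noise regime

**Definition 1 (High-noise family).** Consider devices, models, and scale factors $\lambda_\varepsilon>0$ indexed by $\varepsilon\searrow0$. For $a\ne0$, put

$$h_a=\varepsilon^{-1}\,\mathbb E[\chi_a(Z)\mid X],\qquad s_a=\lambda_\varepsilon\,\ell_a(X).$$

They form a *high-noise family* if the following hold.

1. The fourth moments of all $h_a$ and $s_a$ stay bounded.
2. The limits $\sigma_a^2=\lim\mathbb E s_a^2$, $\ \mu_a=\lim\mathbb E s_ah_a$, and $\iota=\lim\frac12\sum_a\mathbb E h_a^2$ exist.
3. The set $\Lambda=\{a:\sigma_a>0\}$ spans $\mathbb F_2^n$.

The family is *nondegenerate* if $\Lambda$ contains every $a\neq0$. It is *matched* if $r=p$ and $\lambda_\varepsilon=1/\varepsilon$.

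The third condition excludes keys that tie permanently in the limit. Appendix A verifies the first two for masked leakage with Gaussian noise.

We have $Np(z\mid X)=1+\varepsilon\sum_ah_a\chi_a(z)$. Since $|(1+u)\ln(1+u)-u-u^2/2|\le|u|^3$ for $u\ge-1$, Parseval's identity gives

$$I(Z;X)=(\iota+o(1))\,\varepsilon^2. \tag{2}$$

We call $\iota$ the *information rate* of the family.

## 3 Information required by an SR curve

### 3.1 Limiting curve

For a high-noise family, define $v\in\mathbb R^\Lambda$, a number $w$, and a cone $C$ by

$$v_a=\frac{\mu_a}{\sigma_a},\qquad w=\frac{|v|^2}{2},\qquad C=\Big\{x\in\mathbb R^\Lambda:\sum_{a:\,a\cdot\delta=1}\sigma_ax_a\ge0\ \text{ for all }\delta\ne0\Big\}.$$

The Cauchy–Schwarz inequality shows that $\mu_a=0$ for $a\notin\Lambda$, and that

$$w\le\iota. \tag{3}$$

The cone $C$ contains the positive orthant, so it has full dimension. For nonzero $x\in C$, the function $\delta\mapsto\sum_a\sigma_ax_a\chi_a(\delta)$ is nonzero, has mean zero, and is largest at $\delta=0$. Hence

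$$\sum_a\sigma_ax_a>0\quad\text{on }C\setminus\{0\}, \tag{4}$$

and $C$ is pointed. The $N$ images of $C$ under the sign changes $x_a\mapsto\chi_a(\delta)x_a$ partition the space up to a null set, so $\gamma(C)=1/N$.

The next proposition is the Gaussian score approximation of [Riv08, LPR+14] in Walsh coordinates.

**Proposition 1.** *In a high-noise family, fix $t>0$ and let $m=\lceil t/\varepsilon^2\rceil$. Then*

$$\mathrm{SR}_m\to S(t):=\Pr(G+\sqrt t\,v\in C).$$

*Proof.* Let $Y_a=s_a\chi_a(Z)$. Conditioning on $X$ gives

$$\mathbb EY_a=\varepsilon\,\mathbb Es_ah_a,\qquad \mathbb EY_a^2=\mathbb Es_a^2,\qquad \mathbb EY_aY_b=\varepsilon\,\mathbb Es_as_bh_{a\oplus b}=O(\varepsilon)\quad(a\ne b).$$

The fourth moments are bounded. By Lyapunov's central limit theorem, the sums $m^{-1/2}\sum_jY_{j,a}$ converge jointly in law to $\sigma_aG_a+\sqrt t\,\mu_a$.

The score of $K$ minus that of $K\oplus\delta$ is $2\lambda_\varepsilon^{-1}\sum_{a\cdot\delta=1}\sum_jY_{j,a}$. Because $\Lambda$ spans, each limiting difference has positive variance. Ties therefore have probability zero in the limit, and the claim follows. ∎

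We call $S$ the *SR curve* of the family. The Gaussian shift formula gives $S(t)=F(\sqrt t)$, where

$$F(\zeta)=e^{-w\zeta^2}\int_Ce^{\zeta\langle v,x\rangle}\,d\gamma(x)=\sum_{k\ge0}f_k\zeta^k. \tag{5}$$

The function $F$ is entire, so it is determined by $S$. Taking absolute values in (5) yields

$$|F(\zeta)|\le e^{w(\operatorname{Im}\zeta)^2}. \tag{6}$$

### 3.2 Required information

**Definition 2.** The *required information* $U(S)$ is the infimum of the information rates of all high-noise families whose SR curve is $S$.

**Lemma 1.** *Every high-noise family has the same SR curve as a high-noise family with information rate $w$. In particular, $U(S)\le w$.*

*Proof.* Let the device leak $X_a=\varepsilon v_a\chi_a(Z)+G_a$ for $a\in\Lambda$. Let the model have logits $\sum_a\sigma_aX_a\chi_a(z)$, and take $\lambda_\varepsilon=1$. By Appendix A with $d=1$, this is a high-noise family in which $h_a-v_aX_a\to0$ in $L^2$ for $a\in\Lambda$, and $h_a\to0$ in $L^2$ otherwise. It has the same $\sigma$ and $\mu$ as the given family, and its information rate is $|v|^2/2$. ∎

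It remains to exclude a cheaper realization of $S$ by a different cone and a different vector.

## 4 Proposed metric: Walsh PI

### 4.1 Basic concept

**Definition 3 (WPI).** For $\beta\in\mathbb R^{N-1}$, let $r_\beta(z\mid x)$ be proportional to $\exp\sum_{a\ne0}\beta_a\ell_a(x)\chi_a(z)$. The *Walsh perceived information* of $r$ is

$$W(r)=\sup_\beta J(r_\beta).$$

This recalibration is the special case of matrix scaling [GPSW17] in which the matrix commutes with all XOR shifts. Equal positive $\beta_a$ give the usual temperature, so

$$J(r)\le J^*(r)\le W(r)\le I(Z;X).$$

The map $\beta\mapsto J(r_\beta)$ is concave because log-sum-exp is convex. For an AES byte, fitting $\beta$ is a logistic regression with 255 parameters.

**Proposition 2.** *In every high-noise family,*

$$\lim\frac{J^*(r)}{\varepsilon^2}=\frac{\big(\max\{0,\sum_a\mu_a\}\big)^2}{2\sum_a\sigma_a^2},\qquad \liminf\frac{W(r)}{\varepsilon^2}\ge w .$$

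*If the family is nondegenerate, then $W(r)/\varepsilon^2\to w$.*

*Proof.* Put $\beta=\varepsilon\lambda_\varepsilon b$ and $u(z)=\sum_ab_as_a\chi_a(z)$. Then

$$J(r_\beta)=\varepsilon\,\mathbb Eu(Z)-\mathbb E\ln\Big(\frac1N\sum_ze^{\varepsilon u(z)}\Big).$$

The first term is $\varepsilon^2\sum_ab_a\mathbb Es_ah_a$. By Taylor's theorem, the logarithm is $\frac12\varepsilon^2\sum_ab_a^2s_a^2+O(\varepsilon^3\max_z|u(z)|^3)$, with an absolute constant. Thus, locally uniformly in $b$,

$$\varepsilon^{-2}J(r_\beta)\to\sum_a\big(b_a\mu_a-\tfrac12b_a^2\sigma_a^2\big).$$

The limit has maximum $w$, which proves the lower bound.

In a nondegenerate family, the maximizer $b^*$ is unique. For small $\varepsilon$, the left side is smaller on the unit sphere around $b^*$ than at $b^*$. By concavity, its supremum is attained inside that sphere, so the suprema converge. The same argument on the half-line of equal nonnegative $b_a$ gives the formula for $J^*$. ∎

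### 4.2 Relation between WPI and the SR curve

The idea is that the apex of $C$ leaves a singularity in the distribution of $\langle v,G\rangle$ restricted to $C$. This forces slow Fourier decay, which makes (6) sharp. The asymptotic calculation below is standard, and a similar use of corners appears in inverse scattering [BPS14].

**Lemma 2.** *Let $C\subset\mathbb R^d$ be a pointed polyhedral cone of full dimension, and let*

$$\Psi(\tau)=\int_Ce^{i\tau\langle v,x\rangle}\,d\gamma(x).$$

*Then $|\Psi(\tau)|\sim c\,\tau^{-k}$ as $\tau\to\infty$, for some $c>0$ and $0\le k\le d$, in each of the following cases:*

1. *$C$ is simplicial and $v$ is arbitrary;*
2. *$\langle v,x\rangle>0$ on $C\setminus\{0\}$;*
3. *$v$ lies outside a proper algebraic set that depends only on $C$.*

*Proof.* Suppose that $C$ is generated by a basis $e_1,\dots,e_d$. Substitute $x=\sum_jy_je_j$ and put $b_j=\langle v,e_j\rangle$. Order the basis so that exactly $b_1,\dots,b_k$ are nonzero. Integrating out the other coordinates gives

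$$\Psi(\tau)=\int_{[0,\infty)^k}e^{i\tau\sum_jb_jy_j}\,\psi(y)\,dy,$$

where $\psi$ is a positive Schwartz function (a positive constant if $k=0$). Apply

$$\int_0^\infty e^{i\tau by}g(y)\,dy=\frac{i}{\tau b}\Big(g(0)+\int_0^\infty e^{i\tau by}g'(y)\,dy\Big)$$

once in each variable. Every remaining integral tends to zero by the Riemann–Lebesgue lemma. Therefore

$$\Psi(\tau)=\frac{i^k}{\tau^k\,b_1\cdots b_k}\big(\psi(0)+o(1)\big), \tag{7}$$

which proves the first case.

For general $C$, fix a triangulation into simplicial cones. If $v$ is orthogonal to none of their generators, summing (7) gives $\Psi(\tau)=(i/\tau)^d(\Gamma(v)+o(1))$, where

$$\Gamma(v)=(2\pi)^{-d/2}\sum_{\text{cones}}\frac{|\det(e_1,\dots,e_d)|}{\prod_j\langle v,e_j\rangle}.$$

In the second case, every summand is positive. Such vectors $v$ exist because $C$ is pointed, so $\Gamma$ is a nonzero rational function. This proves the third case. ∎

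**Theorem 1.** *Consider a high-noise family that satisfies at least one of the following conditions:*

*(a) it is nondegenerate, or $\Lambda$ is a basis of $\mathbb F_2^n$;*

*(b) for some $c>0$, we have $\mu_a=c\,\sigma_a^2$ for all $a$;*

*(c) $\mu$ lies outside a certain proper algebraic subset of $\mathbb R^\Lambda$ that depends only on $\sigma$.*

*Then the infimum in Definition 2 is attained, and*

$$U(S)\;=\;w\;=\;\lim_{\tau\to\infty}\frac{\ln|F(i\tau)|}{\tau^2}\;=\;\inf\Big\{u>0:\ \sum_{k\ge0}\frac{k!\,f_k^2}{(2u)^k}\le\frac1N\Big\}. \tag{8}$$

*Proof.* We first check that Lemma 2 applies. In a nondegenerate family, $C$ is a pointed cone in dimension $N-1$ defined by $N-1$ inequalities, so it is simplicial. If $\Lambda$ is a basis, $C$ is an orthant. Under (b), we have $v=c\sigma$, and (4) gives the second case of the lemma. Condition (c) is the third case.

By (5), $F(i\tau)=e^{w\tau^2}\Psi(\tau)$. Hence the limit in (8) equals $w$.

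Now take any other high-noise family with curve $S$, with parameters $w'$ and $\iota'$. It need not satisfy (a), (b), or (c). It has the same entire function $F$, so (6) and (3) give

$$w=\lim_{\tau\to\infty}\tau^{-2}\ln|F(i\tau)|\le w'\le\iota'.$$

Together with Lemma 1, this shows that $U(S)=w$ and that the infimum is attained.

For the last expression in (8), the case $v=0$ is immediate because then $F=1/N$. Otherwise, let $\mathrm{He}_k$ be the probabilists' Hermite polynomials. Their generating function and (5) give

$$f_k=\frac{|v|^k}{k!}\int_C\mathrm{He}_k\Big(\frac{\langle v,x\rangle}{|v|}\Big)\,d\gamma(x).$$

The polynomials $\mathrm{He}_k/\sqrt{k!}$ are orthonormal. Bessel's inequality thus gives $\sum_kk!f_k^2/(2w)^k\le\gamma(C)=1/N$, so $u=w$ is admissible. Conversely, for any admissible $u$, the Cauchy–Schwarz inequality gives

$$|F(i\tau)|^2\le\frac1N\sum_k\frac{(2u\tau^2)^k}{k!}=\frac{e^{2u\tau^2}}N .$$

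Therefore $u\ge w$. ∎

Since $S(t)=F(\sqrt t)$, the limit in (8) is the growth rate of $|S(t)|$ as $t\to-\infty$. The last expression uses only the expansion of the curve at $t=0$.

**Corollary 1.** *In a nondegenerate family, $W(r)=(U(S)+o(1))\,\varepsilon^2$. In a matched family, $I(Z;X)=(U(S)+o(1))\,\varepsilon^2$. In particular, two matched families with the same SR curve have the same information rate.*

*Proof.* The first statement combines Proposition 2 with Theorem 1(a).

In a matched family, $s_a$ is a Walsh coefficient of $\varepsilon^{-1}\ln(1+\varepsilon\sum_bh_b\chi_b)$. Since the $h_b$ are tight, $s_a-h_a\to0$ in probability. The bounded fourth moments upgrade this to $L^2$ convergence. Thus $\mu_a=\sigma_a^2=\lim\mathbb Eh_a^2$, so (b) holds and $w=\iota$. Now apply (2). ∎

The lower bound does not require exact knowledge of the whole curve.

**Corollary 2.** *Assume the hypotheses of Theorem 1, and let $t_1,t_2,\dots$ be distinct points of a compact interval in $(0,\infty)$. For every $\kappa>0$, there is an integer $q$ such that every high-noise family whose curve is within $1/q$ of $S$ at $t_1,\dots,t_q$ has information rate greater than $w-\kappa$.*

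*Proof.* Otherwise, choose a counterexample for each $q$. By (3) and (6), their entire functions satisfy $|F_q(\zeta)|\le e^{(w-\kappa)(\operatorname{Im}\zeta)^2}$. By Montel's theorem, a subsequence converges to an entire function with the same bound. This function agrees with $F$ at every $\sqrt{t_j}$, so it equals $F$. That contradicts (8). ∎

### 4.3 Comparison with EPI and LPI

**Corollary 3.** *In every high-noise family, for fixed $t>0$ and $m=\lceil t/\varepsilon^2\rceil$,*

$$\xi(\mathrm{SR}_m)\le m\,W(r)+o(1).$$

*Proof.* Apply (1) to the family constructed in Lemma 1 and let $\varepsilon\to0$. This gives $\xi(S(t))\le tw$. Propositions 1 and 2 complete the proof. ∎

By Proposition 2 and the Cauchy–Schwarz inequality, $J^*(r)/\varepsilon^2\to w$ exactly when the ratios $\mu_a/\sigma_a^2$, for $a\in\Lambda$, share one nonnegative value.

Training can enforce this. Suppose that the last layer of a network is an unconstrained affine map that minimizes the population cross-entropy. Each $r_\beta$ is another choice of that layer, so $W(r)=J^*(r)=J(r)$. For such networks, Corollary 3 gives the high-noise form of the EPI conjecture. Conditions for the conjecture are also studied, through LPI, in [IUH25].

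**Example 1 (EPI can be too small).** Let $n=8$ and $X_j=\varepsilon(-1)^{Z_j}+G_j$, where the $Z_j$ are the bits of $K\oplus T$. Use the logits $\sum_j\sigma_jX_j(-1)^{z_j}$ with positive weights. Then $S(t)=\Phi(\sqrt t)^8$, where $\Phi$ is the normal distribution function, and $U(S)=4$.

The limit of $J^*/\varepsilon^2$ is $4$ for equal weights, but it is below $0.58$ for $\sigma=(100,1,\dots,1)$. At $t=5$ we have $S(t)>0.9$, so $\xi(S(t))>4.6>5\cdot0.58$. Thus the EPI conjecture fails for this model when $\varepsilon$ is small.

**Example 2 (LPI can be too large).** Each $r_\beta$ is a function of the model's output, so WPI never exceeds LPI. Now take $n=1$, $X=\varepsilon(-1)^Z+G$, and logits $X^3(-1)^z$. The output determines $X$, so LPI equals $I(Z;X)\sim\varepsilon^2/2$. However, $\mu=3$ and $\sigma^2=15$, so $U(S)=3/10$.

## 5 Uncertainty without the high-noise assumption

We now show that Corollary 1 has no analogue for arbitrary devices. In this section, information is measured in bits. All attacks use the true posterior, with $\ln0=-\infty$, so PI and EPI equal the mutual information.

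### 5.1 Linear devices

Write $[D]=\{1,\dots,D\}$. A *linear device* consists of linear maps $\pi_1,\dots,\pi_D$ on $\mathbb F_2^n$. It leaks $(j,\pi_j(Z))$ for a uniformly random $j\in[D]$. For $Q\subseteq[D]$, let $\rho(Q)$ be the rank of $(\pi_j)_{j\in Q}$.

If $Q_m$ is the set of indices seen in $m$ traces, the posterior of $K$ is uniform on $2^{n-\rho(Q_m)}$ keys. Hence

$$\mathrm{SR}_m=\mathbb E\,2^{\rho(Q_m)-n},\qquad \mathrm{GE}_m=\frac{1+\mathbb E\,2^{n-\rho(Q_m)}}2,\qquad I(Z;X)=\frac1D\sum_j\rho(\{j\}). \tag{9}$$

Given its size, $Q_m$ is uniform. For fixed $n$ and $D$, the two curves therefore depend only on the sums

$$\sum_{|Q|=k}2^{\rho(Q)}\quad\text{and}\quad\sum_{|Q|=k}2^{-\rho(Q)},\qquad 1\le k\le D. \tag{10}$$

**Example 3 (One byte).** Let one device reveal bits 1–8, 1–4, or 4–7. Let another reveal bits 1–7, 2–8, or 1–5. For both, the first sum in (10) equals $288$, $640$, and $256$ for $k=1,2,3$. Their SRs agree for every $m$, yet they leak $16/3$ and $19/3$ bits per trace.

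### 5.2 Identical curves with almost opposite leakage

Two lemmas let us match the sums (10) exactly.

**Lemma 3.** *For integers $R$ and $k$ with $8\log_2R+4\le k\le R$, there are integers $e_1,\dots,e_k$ such that $\sum_j2^{e_j}=\sum_j2^{-e_j}=R$.*

*Proof.* Start with a list of $R$ zeros. Replacing five copies of $e$ by $e+1,e+1,e-1,e-1$ preserves both sums and shortens the list by one. Since both sums remain $R$, every entry has absolute value at most $\log_2R$. Hence some value occurs five times whenever the length exceeds $8\log_2R+4$. ∎

**Lemma 4.** *Let $e$ be an integer-valued function on the subsets of $[D]$ with $e(\emptyset)=e([D])=0$. For every large integer $c$, there is a linear device on $c(2^D-1)$ bits with*

$$\rho(Q)=c\,(2^D-2^{D-|Q|})+e(Q).$$

*Proof.* Möbius inversion gives integers $x_P$ with $\sum_{P\subseteq H}x_P=-e([D]\setminus H)$ for all $H\subseteq[D]$. Then $x_\emptyset=0$, $\sum_Px_P=0$, and $\sum_{P\cap Q\ne\emptyset}x_P=e(Q)$.

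Take $c\ge\max_P|x_P|$. For each nonempty $P$, create $c+x_P$ bits that are revealed by exactly the indices in $P$. There are $2^D-2^{D-|Q|}$ sets $P$ that meet $Q$, which gives the formula. ∎

**Theorem 2.** *For every $\eta>0$ and all sufficiently large $n$, there are two linear devices $A$ and $B$ whose optimal attacks have the same $\mathrm{SR}_m$ and the same $\mathrm{GE}_m$ for every $m$, with $\mathrm{SR}_m\to1$, and*

$$I_A(Z;X)\le\eta n,\qquad I_B(Z;X)\ge(1-\eta)n.$$

*Proof.* Choose an integer $b\ge2$ with $2/b<\eta$, and then an integer $q\ge8b\log_2(bq)+4$. Put $D=bq$ and $R=D^b$. We split $Z$ into three independent parts, whose ranks add.

*First part.* As in Shamir's secret sharing [Sha79], regard $bL$ bits as a polynomial of degree less than $b$ over $\mathbb F_{2^L}$, where $2^L\ge D$. Assign a distinct field element to each index. A *weak* index reveals the value of the polynomial at its element, and a *strong* index reveals the whole polynomial. Device $A$ has exactly $q$ strong indices, and device $B$ has exactly $q$ weak indices.

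On this part, every set of at least $b$ indices has rank $bL$. For $1\le k<b$, the $k$-sets fall into two classes. Those with only weak indices have rank $kL$, and the others have rank $bL$. In either device, each class has at least $\binom qk\ge q$ members and at most $R$ members.

*Second part.* For each device, use Lemma 3 to define $e(Q)$ so that $\sum2^{e(Q)}=\sum2^{-e(Q)}=R$ on each class. Set $e(Q)=0$ for all remaining sets. Apply Lemma 4 to both devices with a common $c$, which does not depend on $L$.

*Third part.* Write $n=bL+c(2^D-1)+u$ with $0\le u<b$. For large $n$, this defines an $L$ with $2^L\ge D$. Every index reveals the last $u$ bits.

Put $\kappa_k=u+c(2^D-2^{D-k})$. For $k\ge b$, every $k$-set has rank $bL+\kappa_k$ in both devices. For $1\le k<b$, both devices satisfy

$$\sum_{|Q|=k}2^{\pm\rho(Q)}=R\,2^{\pm\kappa_k}\big(2^{\pm kL}+2^{\pm bL}\big).$$

Thus all the sums (10) agree, and so do the curves. Since $\rho([D])=n$, we have $\mathrm{SR}_m\to1$.

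Finally, (9) gives $I_A\le2L+O(1)$ and $I_B\ge(b-1)L$. As $n=bL+O(1)$, the stated bounds hold for large $n$. ∎

Small mutual information alone does not remove this uncertainty. Replace each trace by a blank with probability $1-\varepsilon^2$. The curves still agree, and both mutual informations are multiplied by $\varepsilon^2$. Such devices leak rarely but strongly, and they violate the fourth-moment condition of Definition 1.

## 6 Conclusion

For nondegenerate or matched high-noise families, the least information that can produce a given SR curve is asymptotically a recalibrated validation metric, WPI. It can also be recovered from the curve alone. For unrestricted devices with long keys, no function of the optimal SR and GE curves approximates the mutual information to within $(\frac12-\eta)n$ bits, for any fixed $\eta>0$.

The positive result has three limitations.

- The minimum is taken over high-noise families attacked by summed log-probabilities.
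- We have not determined whether (8) can fail outside conditions (a)–(c).
- We give no convergence rate and no experiments. A frequency with tiny $\sigma_a$ can contribute substantially to WPI while barely moving the curve. WPI is therefore not claimed to predict the number of traces, and Corollary 2 may need very precise SR values.

## Appendix A: Masked leakage with Gaussian noise

Normalize the noise so that $X=\alpha\,y(Z,M)+G$ with $\alpha\searrow0$. Here the masks $M$ take finitely many values, and $Z$, $M$, and $G$ are independent. Suppose that the moments of $y(z,M)$ of order less than $d$ do not depend on $z$, and set $\varepsilon=\alpha^d$. For $d=1$, this assumption is empty.

The density of $X$ given $Z=z$, relative to $\gamma$, is

$$L_z(x)=\mathbb E_M\exp\big(\alpha\langle y(z,M),x\rangle-\tfrac12\alpha^2|y(z,M)|^2\big).$$

Its $k$-th Taylor coefficient in $\alpha$ is a polynomial in $x$ that involves only the $k$-th moments of $y(z,M)$. Let $\bar L=N^{-1}\sum_zL_z$. For $\alpha\le1$, there are polynomials $P_z$ and a constant $c$ such that

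$$L_z-\bar L=\varepsilon P_z(x)+O(\varepsilon\alpha\,e^{c|x|}),\qquad e^{-c(1+|x|)}\le L_z\le e^{c|x|}.$$

Since $Np(z\mid x)=L_z/\bar L$, both $\varepsilon^{-1}(Np-1)$ and $\varepsilon^{-1}\ln(Np)$ converge pointwise to $P_z$. Both are bounded by $c'e^{c'|x|}$ for some constant $c'$.

Dominated convergence now gives conditions 1 and 2 of Definition 1 for the true model with $\lambda_\varepsilon=1/\varepsilon$. With $\lambda_\varepsilon=1$, it also gives them for any fixed model whose logits grow at most exponentially, such as a feedforward network with Lipschitz activations.

In Lemma 1, $d=1$ and $P_z(x)=\sum_av_ax_a\chi_a(z)$, which gives the limits of $h_a$ used there.
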